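# Extreme quantile regions in arbitrary dimension, for heavy-tailed risks with log-concave logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile region of probability $p$ of a density $f$ on $(0,\infty)^d$ is the set $\{f\le\beta\}$ that has probability $p$. We study its estimation from $n$ observations when $p$ is of order $1/n$ or smaller, assuming that the logarithms of the $d$ risks have a log-concave joint density. We show that the region then agrees, up to relative probability $C\sqrt d/\Gamma$, with a set on which the product of the risks is large. Here $\Gamma$ is the extreme value index of the product. For heavy-tailed, jointly tail dependent risks it is the sum of the marginal indices. Under a second order condition on the product alone, an estimator based on $k$ upper order statistics has relative error of order $\sqrt d/\Gamma+\log(k/(np))/\sqrt k$. This rate is minimax optimal when $n$ is at most polynomial in $d$. If $\Gamma$ is at least proportional to $d$ and the extrapolation bias vanishes, then consistent estimation is possible uniformly over all dimensions if and only if $\log(k/(np))/\sqrt k\to0$. If log-concavity is replaced by monotonicity of the density in each coordinate, the number of observations needed is at least exponential in $d$.

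*Key words and phrases.* Density level set, extreme value, high dimension, log-concavity, minimax rate, multivariate quantile, varentropy.

## 1 Introduction

A natural way to single out the extreme outcomes of several risks is to take those at which the joint density is lowest. Let $X=(X_1,\dots,X_d)$ have law $P$ and density $f$ on $(0,\infty)^d$, $d\ge2$. The quantile region of probability $p$ is
$$Q_p=\{x: f(x)\le\beta\},\qquad PQ_p=p .$$
(If $f$ is flat at level $\beta$, fix any set of probability $p$ between $\{f<\beta\}$ and $\{f\le\beta\}$.) For $p$ of order $1/n$ or smaller, a sample of size $n$ has few or no points in $Q_p$. A useful estimator $\widehat Q$ must nevertheless make $P(\widehat Q\triangle Q_p)/p$ small.

Einmahl and de Haan (2009) achieved this for two heavy-tailed, tail dependent risks with a decreasing density; see also Einmahl, de Haan and Krajina (2013). Cai, Einmahl and de Haan (2011) treated regularly varying vectors of any fixed dimension. These methods estimate a spectral density in $d-1$ variables from the $k$ largest observations. Since $k$ is small, the problem appears hopeless when many risks are monitored, unless the dependence is modelled parametrically.

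The bivariate solution contains a hint to the contrary. The boundary of the limiting region depends on the spectral density only through its power $1/(1+\gamma_1+\gamma_2)$, where the $\gamma_j$ are the marginal extreme value indices. In dimension $d$ the power becomes $1/(1+\sum\gamma_j)$, which is small. We show that, under a shape constraint, this effect outweighs the growing complexity of the spectral density.

The constraint is that $Z=(\log X_1,\dots,\log X_d)$ has a log-concave density $e^{-V}$. Write $S=\sum\log X_j$. Then
$$-\log f(X)=S+V(Z).$$
For tail dependent risks, the upper tail of $S$ has scale $\sum\gamma_j$. The fluctuations of $V(Z)$ are at most of order $\sqrt d$, and we prove that they remain harmless arbitrarily far in the tail. So $Q_p$ is close to a set $\{\prod x_j\ge c\}$, and only the number $c$ has to be estimated.

When the marginal indices are bounded away from zero, the resulting error bound *decreases* with the dimension, and $d$ may exceed $n$. We prove that no estimator has a better worst-case rate if $n$ is polynomial in $d$. We also prove that, in this model and with vanishing bias, the bivariate conditions on $k$ and $p$ are necessary and sufficient for consistency uniformly in $d$. Finally, we show that the monotonicity assumption of the bivariate theory cannot give such a result.

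Section 2 contains the estimator, the theorems and a comparison with earlier work. Examples are given in Section 3 and proofs in Section 4.

## 2 Main Results

The letters $C,c$ denote positive constants, absolute unless stated otherwise. Our shape constraint is:
$$Z=\log X\text{ has density }h=e^{-V},\text{ with }V:\mathbb R^d\to(-\infty,\infty]\text{ convex and lower semicontinuous.}\tag{1}$$
Since $h(z)=f(e^z)e^{\sum z_j}$, this says that $\log f$ is a concave function of $\log x$.

By Prékopa (1973), $S$ has a log-concave density $g$. Define $s_t$ by $\mathbb P(S\ge s_t)=t$, and put
$$H_p=\Big\{x:\sum_{j=1}^d\log x_j\ge s_p\Big\},\qquad \Gamma_f(t)=\frac{t}{g(s_t)},\qquad \Gamma_f=\lim_{t\downarrow0}\Gamma_f(t).$$
The function $\Gamma_f(t)$ is the reciprocal hazard rate of $S$ at $s_t$, so it is nondecreasing in $t$. If $\Gamma_f>0$, it is the extreme value index of $\prod X_j$.

Suppose that the marginal $(1-1/t)$-quantiles $U_j(t)$ are regularly varying with indices $\gamma_j>0$. Suppose also that the risks are jointly tail dependent:
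$$\liminf_{t\to\infty}t\,\mathbb P(X_j>U_j(t)\text{ for all }j)>0.$$
Then $t\,\mathbb P(S>\sum\log U_j(t))$ is at most $d$ and stays away from zero. Hence
$$\Gamma_f=\lim_{t\downarrow0}\frac{s_t}{\log(1/t)}=\gamma_1+\dots+\gamma_d .$$

The first theorem needs no extreme value condition.

**Theorem 1** *If (1) holds, then for all $d\ge 2$ and $0<p\le1/2$,*
$$\frac{P(Q_p\triangle H_p)}{p}\le C\,\frac{\sqrt d}{\Gamma_f(p)} .$$

Now take $n$ independent copies of $X$, and let $S_{1:n}\le\dots\le S_{n:n}$ be the ordered values of $S$. Let the integer $k$ and the probability $p$ satisfy
$$8\le k\le n/100,\qquad 0<p\le\sqrt k/n,\qquad\text{and put }\ \ell=\log\frac{k}{np}.\tag{2}$$
Then $\ell\ge\frac12\log k\ge1$ and $p<e^{-5}$. We estimate $s_p$ by the method of Hill (1975) and Weissman (1978):
$$\widehat\Gamma=\frac1k\sum_{i=1}^k(S_{n-i+1:n}-S_{n-k:n}),\qquad \widehat Q_n=\Big\{x:\sum_{j=1}^d\log x_j\ge S_{n-k:n}+\ell\,\widehat\Gamma\Big\}.$$

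For $\Gamma>0$ and $b\ge0$, let $\mathcal F(d,\Gamma,b)$ be the class of densities satisfying (1) and
$$\Gamma_f\ge\Gamma,\qquad \Gamma_f\ge(1-b)\,\Gamma_f(2k/n).\tag{3}$$
The second inequality is a univariate second order condition, in which $b$ bounds the bias at the threshold. Define the loss and the minimax risk by
$$L(B)=1\wedge\frac{P(B\triangle Q_p)}p,\qquad R_n(\mathcal F)=\inf_{\widehat Q}\sup_{f\in\mathcal F}\mathbb E\,L(\widehat Q).$$
The infimum is over all estimators based on the full $d$-dimensional sample.

**Theorem 2** *Assume (2).*

*(i) For all $d\ge2$ and all $f\in\mathcal F(d,\Gamma,b)$,*
$$\mathbb E\,L(\widehat Q_n)\le C\Big(\frac{\sqrt d}{\Gamma}+\frac{\ell}{\sqrt k}+\ell b\Big).$$

*(ii) For every $A\ge1$ there is a $c_A>0$ such that, whenever $n\le d^A$,*
$$R_n(\mathcal F(d,\Gamma,0))\ge c_A\min\Big(1,\ \frac{\sqrt d}{\Gamma}+\frac{\ell}{\sqrt k}\Big).$$

*Thus $\widehat Q_n$ attains the minimax rate on $\mathcal F(d,\Gamma,b)$ if $b\le k^{-1/2}$ and $n\le d^A$.*

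For fixed $d$ the estimator $\widehat Q_n$ is in general inconsistent, because the shape of $Q_p$ must then be learned. Using a minimum distance estimator in low dimensions, we obtain a result with no restriction on $d$.

**Theorem 3** *Fix $\gamma>0$. Let $k=k_n$, $p=p_n$ and $b=b_n$ satisfy (2) and $\ell b\to0$. Then*
$$\lim_{n\to\infty}\ \sup_{d\ge2}R_n(\mathcal F(d,\gamma d,b))=0\quad\text{if and only if}\quad \ell/\sqrt k\to0 .$$

Finally, let $\mathcal D_d$ consist of the densities proportional to $(1\vee N(x))^{-(d+1)}$. Here $N$ is continuous, nondecreasing in each coordinate, homogeneous of degree one, and satisfies $2^{-18}\max x_j\le N(x)\le\max x_j$. These densities are nonincreasing in each coordinate and exactly homogeneous outside a fixed cube. All their marginal indices equal one.

**Theorem 4** *There are absolute constants $c>0$ and $d_0$ such that $R_n(\mathcal D_d)\ge c$ whenever $d\ge d_0$, $n\le e^{d/200}$ and $0<p\le1/4$.*

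**Remark 1** The condition $\ell/\sqrt k\to0$ means that $k\to\infty$ and $\log(np)/\sqrt k\to0$. These conditions appear in Einmahl and de Haan (2009) for $d=2$. Theorem 2 also locates a threshold in $\Gamma$. If $n\le d^A$ and $\ell(b+k^{-1/2})\to0$, then the minimax risk tends to zero exactly when $\Gamma/\sqrt d\to\infty$.

**Remark 2** Theorem 1 does not require (1) to hold exactly. If $f_0$ satisfies (1) and $K^{-1}f_0\le f\le Kf_0$, then $P(Q_p\triangle H_p)/p\le CK^3\sqrt d/\Gamma_{f_0}$ for $p\le1/(2K)$.

**Remark 3** The error is measured by $P$, as in the papers cited above. The complement of $H_p$ has infinite volume, so we make no claim about volume or about outcomes that $P$ almost never produces. Dependence is essential: for independent standard Pareto risks $\Gamma_f=1$, and Theorem 2(i) is void. Theorem 3 gives no rate, and its low-dimensional estimator is not designed for computation.

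**Remark 4** The closest results are those of Einmahl and de Haan (2009) and Cai, Einmahl and de Haan (2011). They do not assume (1), but they keep $d$ fixed and give neither rates nor lower bounds. Beranger, Padoan and Sisson (2021) give a Bayesian bivariate method, and Pere, Ilmonen and Viitasaari (2024) assume an elliptical law. Thomas et al. (2017) estimate angular minimum volume sets, and Goix, Sabourin and Clémençon (2017) handle large $d$ through sparsity of the spectral measure. Hyndman and Frazier (2026) apply univariate extreme value theory to $-\log f(X)$ under a working model for $f$.

**Remark 5** The concentration of $V(Z)$ is due to Bobkov and Madiman (2011). We use the sharp form in Fradelizi, Madiman and Wang (2016), who credit the variance bound to V.H. Nguyen and L. Wang. Eldan (2011) obtained sample size lower bounds from random convex bodies. Random log-concave potentials are used for sampling lower bounds by Zhou and Suzuki (2026). Gaussian polynomial fields with a planted mean, as in our Proposition 3, are used for score estimation in arXiv:2612.27425.

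## 3 Illustration

Condition (1) is compatible with the common models of tail dependence. Let $X_j=R^{\gamma_j}Y_j$, where $R$ is standard Pareto and independent of $Y$, and $\log Y$ has any log-concave density. Then (1) holds and $\Gamma_f\ge\sum\gamma_j$. For $\gamma_j=1$, lognormal $Y$ gives Hüsler–Reiss tail dependence. Independent Fréchet (with finite mean), Weibull or gamma coordinates give the logistic, negative logistic and Dirichlet models.

Condition (1) also holds for all densities proportional to $(1+\sum x_j^{a_j})^{-a_0}$, with positive exponents. Both examples of Einmahl and de Haan (2009) have this form.

Consider in particular the Cauchy density on the orthant. Here $X_j=|N_j/N_0|$, with independent standard normal $N_0,\dots,N_d$. We have $S/d=-\log|N_0|+\xi$, where $\xi=d^{-1}\sum_{j\ge1}\log|N_j|$. By Jensen's inequality, $\mathbb Ee^{\xi}\ge c$ and $\mathbb Ee^{3\xi}\le C$. The density of $S/d$ is therefore
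$$\sqrt{2/\pi}\;\mathbb Ee^\xi\; e^{-t}\,(1+O(e^{-2t})),$$
uniformly in $d$. So (3) holds with $\Gamma=d$ and $b=C(k/n)^2$. For $p=1/n$ and $k$ of order $n^{4/5}$,
$$\mathbb E\,L(\widehat Q_n)\le C\big(d^{-1/2}+n^{-2/5}\log n\big).$$

In this example $Q_p$ is the exterior of a ball, which looks nothing like $H_p$. Let $G$ be the geometric mean of the coordinates of $X/|X|$. Conditioning on $X/|X|$ gives
$$\lim_{p\downarrow0}P(Q_p\triangle H_p)/p=\mathbb E\,|G/\mathbb EG-1|.$$
By the delta method, this is asymptotic to $\sqrt{(\pi/4-1/\pi)/d}\approx0.68/\sqrt d$ as $d\to\infty$.

Theorem 1 can also be informative without tail dependence. If $Z$ is Gaussian and $\operatorname{Var}S=\rho d^2$, it gives the bound $C\sqrt{\log(1/p)/(\rho d)}$.

## 4 Proofs

We identify sets in $(0,\infty)^d$ with their logarithmic images. Put $m=d-1$. We often use the linear coordinates $s=\sum z_j$ and $y=(z_j-s/d)_{j\le m}$. In these coordinates $f$ is proportional to $e^{-s}$ times the density of $(s,y)$.

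**Lemma 1** Let $Z,Z'$ be independent, with log-concave density proportional to $e^{-V}$ on $\mathbb R^d$. Then $\operatorname{Var}V(Z)\le d$, and
$$\mathbb E\,e^{\lambda(V(Z)-V(Z'))}\le4/3\qquad\text{for }|\lambda|\le1/(2\sqrt d).$$

**Proof** The variance bound is Theorem 2.3 of Fradelizi, Madiman and Wang (2016). Their Theorem 2.9 states that $\alpha\mapsto\alpha^d\int e^{-\alpha V}$ is log-concave on $(0,\infty)$. Comparing its values at $1-\lambda$, $1$ and $1+\lambda$ bounds the expectation by $(1-\lambda^2)^{-d}\le4/3$. □

Applied directly on an event of probability $p$, the lemma would lose a factor depending on $p$. We avoid this by applying it conditionally on slabs.

**Proof of Theorem 1** Put $\varepsilon=\sqrt d/\Gamma_f(p)=\sqrt d\,g(s_p)/p$. We may assume $\varepsilon\le1/8$. Let $B_j=\{|S-s_p|\le j\sqrt d\}$ for $j\ge1$.

Log-concavity of $g$ makes $t\mapsto g(s_t)$ concave on $(0,1)$. This function is nonnegative and $p\le1/2$. Hence $g\le2g(s_p)$ on $[s_p,\infty)$ and $g\ge g(s_p)/2$ on $[s_p,s_{p/2}]$. The first bound shows that $s_p+\sqrt d\le s_{p/2}$. To the left of $s_p$, the hazard rate is at most $\varepsilon/\sqrt d$. Therefore
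$$PB_1\ge\varepsilon p/2,\qquad PB_j\le p(e^{j\varepsilon}-1)+2j\varepsilon p\le3j\varepsilon p\,e^{j/8}.\tag{4}$$

Let $v=\mathbb E(V(Z)\mid B_1)$ and $\lambda=1/(2\sqrt d)$, and let $Z'$ be an independent copy of $Z$. Given $B_j$, the vector $Z$ has a log-concave density proportional to $e^{-V}1_{B_j}$. Jensen's inequality, the inclusion $B_1\subset B_j$ and Lemma 1 give
$$PB_1\cdot\mathbb E\big[e^{\lambda|V(Z)-v|};B_j\big]\le\mathbb E\big[e^{\lambda|V(Z)-V(Z')|};\,Z,Z'\in B_j\big]\le\tfrac83(PB_j)^2 .$$

Put $Q'=\{f\le e^{-s_p-v}\}=\{S+V\ge s_p+v\}$. On $Q'\triangle H_p$ we have $|V-v|\ge|S-s_p|$. Split this set according to the first $B_j$ that contains the point. Markov's inequality and (4) yield
$$P(Q'\triangle H_p)\le\frac83\sum_{j\ge1}e^{-(j-1)/2}\frac{(PB_j)^2}{PB_1}\le C\varepsilon p\sum_{j\ge1}j^2e^{-j/4}.$$
The sets $Q'$ and $Q_p$ are nested, so
$$P(Q'\triangle Q_p)=|PQ'-PH_p|\le P(Q'\triangle H_p).$$
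The theorem follows.

For Remark 2, define $V$, $B_j$ and $v$ from $f_0$ at the level $p_0=\int_{H_p}f_0\le Kp$, and keep $Q'$ a level set of $f$. Then $|V-v|\ge|S-s_p|-\log K$ on $Q'\triangle H_p$, and the same computation applies. □

We next bound the error of the estimator.

**Proposition 1** The bound in Theorem 2(i) holds.

**Proof** We may assume $b\le1/2$. Write the observed values of $S$ as $\psi(T_i)$, where $\psi(x)=s_{e^{-x}}$ and the $T_i$ are standard exponential. Put $T_*=T_{n-k:n}$, and let $\bar T$ be the mean of the $k$ excesses over $T_*$. Rényi's representation gives
$$\mathbb E|T_*-\log(n/k)|\le2/\sqrt k,\qquad \mathbb E|\bar T-1|\le1/\sqrt k.\tag{5}$$

Let $\Gamma_*=\Gamma_f(2k/n)$. We have $\psi'(x)=\Gamma_f(e^{-x})\ge(1-b)\Gamma_*$ for all $x>0$, and $\psi'(x)\le\Gamma_*$ for $x\ge\log(n/(2k))$. Outside an event of probability $C/\sqrt k$ we have $|T_*-\log(n/k)|\le\log2$. In that case
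$$D:=\frac{|S_{n-k:n}+\ell\widehat\Gamma-s_p|}{\Gamma_*}\le\ell|\bar T-1|+|T_*-\log(n/k)|+b\ell(\bar T+2).$$
If $D\le1/2$, the lower bound on $\psi'$ gives $|\log(P\widehat Q_n/p)|\le2D$. Since $\widehat Q_n$ and $H_p$ are nested, it follows that $P(\widehat Q_n\triangle H_p)/p\le CD$. If $D>1/2$, then $L\le2D$. Now use (5) and Theorem 1. □

The lower bounds use Le Cam's inequality; see Tsybakov (2009, Chapter 2). If two nonnegative losses satisfy $L_0(B)+L_1(B)\ge\omega$ for all $B$, then every estimator satisfies
$$\mathbb E_0L_0(\widehat Q)+\mathbb E_1L_1(\widehat Q)\ge\omega\,\big(1-\mathrm{TV}(P_0^n,P_1^n)\big).\tag{6}$$
By Pinsker's inequality, $\mathrm{TV}(P_0^n,P_1^n)^2\le n\,\mathrm{KL}(P_0,P_1)/2$.

**Proposition 2** Under (2), $R_n(\mathcal F(d,\Gamma,0))\ge c\min(1,\ell/\sqrt k)$ for all $d$ and $\Gamma$.

**Proof** Put $\eta=1/(2\sqrt k)$ and $u=\log(n/(4k))$. Let $y$ be uniform on $[0,1]^m$ and independent of $S=2\Gamma T$. Under $P_0$ let $T$ be standard exponential. Under $P_1$ let its density be proportional to $e^{-t-\eta(t-u)_+}$, $t\ge0$. Then
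$$P_1(T>u)=\frac{e^{-u}}{1+\eta-\eta e^{-u}}\in[2k/n,\,4k/n],$$
and both laws belong to $\mathcal F(d,\Gamma,0)$. Also
$$\mathrm{KL}(P_0,P_1)=\eta e^{-u}+\log\Big(1-\frac{\eta e^{-u}}{1+\eta}\Big)\le\eta^2e^{-u}=\frac1n .$$

On the common support the two quantile regions are $\{T\ge t_0\}$ and $\{T\ge t_1\}$, where $t_0-u=\ell+\log4$ and $0<t_1-u\le(t_0-u)/(1+\eta)$. So $t_0-t_1\ge\ell\eta/2$. On $[t_1,t_0\wedge(t_1+1)]$ both densities of $T$ are at least $e^{-2}p$. Apply (6) with $\omega=e^{-2}\min(1,\ell\eta/2)$. □

For the term $\sqrt d/\Gamma$ we need log-concave densities whose logarithm, at a new observation, cannot be predicted to within $c_A\sqrt d$. Until the end of Proposition 3, assume (2) and
$$n\le d^A,\qquad 2\sqrt d\le\Gamma\le\sqrt{dn},\qquad d\ge d_0(A),\tag{7}$$
with $d_0(A)$ sufficiently large. Constants may depend on $A$. Fix an even integer $q\ge A+3$ and put $\alpha=1+\Gamma$.

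For a tensor $a\in(\mathbb R^m)^{\otimes q}$, let $|a|$ be its Euclidean norm. Let $\|a\|$ be the supremum of $\langle a,v_1\otimes\dots\otimes v_q\rangle$ over unit vectors $v_i$. The unit sphere has a $1/(2q)$-net of at most $(1+4q)^m$ points, and restricting the $v_i$ to this net loses at most a factor 2. By a union bound, there is a $K=K(q)$ such that a standard Gaussian tensor $\xi$ satisfies $\mathbb P(\|\xi\|\le K\sqrt m)\to1$ as $m\to\infty$.

Choose $\delta$ with $\delta q^22^q(K+2)=1/2$, and define
$$\Phi(y)=\delta m^{(1-q)/2}y^{\otimes q},\qquad V_a(y)=\tfrac12|y|^2-\langle a,\Phi(y)\rangle,\qquad \mathcal A=\{a:\|a\|\le(K+2)\sqrt m\}.$$
Let $w_a$ be the density proportional to $e^{-V_a}$ on the ball $\{|y|\le2\sqrt m\}$.

For $a\in\mathcal A$, the Hessian of $\langle a,\Phi\rangle$ on this ball has norm at most $\delta q^22^{q-2}(K+2)\le1/2$. So $w_a$ is even and $\nabla^2V_a\ge I/2$. By the inequality of Brascamp and Lieb (1976), $\langle v,y\rangle$ has variance at most 2 under $w_a$ for every unit vector $v$. It is centred and log-concave, so
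$$\int\langle v,y\rangle^{2q}w_a(y)\,dy\le C.\tag{8}$$

Under $P_a$, let $S=\Gamma T$, with $T$ standard exponential and independent of $y\sim w_a$. For $a\in\mathcal A$ this law belongs to $\mathcal F(d,\Gamma,0)$. On the support, $f$ is proportional to $e^{-\alpha T-V_a(y)}$. The quantile region is therefore $\{T\ge\tau_a(y)\}$, where
$$\tau_a(y)=\frac{c_a-V_a(y)}{\alpha},\qquad\text{and $c_a$ is determined by }\int(1\wedge e^{-\tau_a})\,w_a=p .$$
Call $y$ *typical for $a$* if $|\tau_a(y)-\log(1/p)|\le3$. For such $y$ we have $\tau_a(y)\ge2$.

**Lemma 2** For $a\in\mathcal A$, the typical points have $w_a$-probability at least $3/4$.

**Proof** Let $\bar\tau=\int\tau_aw_a$. Since $\alpha\ge2\sqrt m$, Lemma 1 shows that $|\tau_a-\bar\tau|\le1$ with probability at least $3/4$. With Jensen's inequality it also gives $\int e^{\bar\tau-\tau_a}w_a\le4/3$. Hence
$$\tfrac34\big(1\wedge e^{-\bar\tau-1}\big)\le p\le\tfrac43e^{-\bar\tau},$$
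and so $|\bar\tau-\log(1/p)|\le2$. □

**Lemma 3** Let $a$ and $a'=a+rv^{\otimes q}$ belong to $\mathcal A$, where $|v|=1$ and $0\le r\le4$. Then $\mathrm{TV}(P_a^n,P_{a'}^n)\le1/2$ and $c_{a'}\ge c_a-1$.

**Proof** Put
$$\Delta=V_a-V_{a'}=r\delta m^{(1-q)/2}\langle v,\cdot\rangle^q\ge0,\qquad\Lambda(t)=\log\int e^{t\Delta}w_a.$$
The derivatives $\Lambda'(t)$ and $\Lambda''(t)$ are the mean and variance of $\Delta$ under $w_{a+t(a'-a)}$. Since $\mathcal A$ is convex, (8) gives $0\le\Lambda'\le Cm^{(1-q)/2}$ and $\Lambda''\le Cm^{1-q}$ on $[0,1]$. Thus
$$n\,\mathrm{KL}(P_a,P_{a'})=n(\Lambda(1)-\Lambda'(0))\le Cnm^{1-q}\to0\quad(d\to\infty).$$
This proves the first claim.

We have $w_{a'}=e^{\Delta-\Lambda(1)}w_a$, and $e^\Delta(1\wedge xe^{-\Delta/\alpha})\ge1\wedge x$ for $x\ge0$. Together with Lemma 2, this gives
$$\int\big(1\wedge e^{(V_{a'}-c_a+1)/\alpha}\big)w_{a'}\ge e^{-\Lambda(1)}\int\big(1\wedge e^{-\tau_a+1/\alpha}\big)w_a\ge e^{-\Lambda(1)}\,p\Big(1+\frac{3e^{-3}}{4\alpha}\Big).$$
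By (7), $\alpha\Lambda(1)\le Cd^{(A+2-q)/2}\to0$. So the right side exceeds $p$ for large $d$, which forces $c_{a'}\ge c_a-1$. □

**Proposition 3** Under (2) and (7), $R_n(\mathcal F(d,\Gamma,0))\ge c_A\sqrt d/\Gamma$.

**Proof** Fix an estimator $\widehat Q$, and let $\widehat Q_y=\{t:(\Gamma t,y)\in\widehat Q\}$. For $a\in\mathcal A$ define the risk on the line through $y$ by
$$\varrho(a,y)=\mathbb E_a\Big[1\wedge\frac1p\int_0^\infty e^{-t}\,1\{t\in\widehat Q_y\triangle[\tau_a(y),\infty)\}\,dt\Big].$$
Concavity of $1\wedge x$ gives $\mathbb E_aL(\widehat Q)\ge\int\varrho(a,y)w_a(y)\,dy$.

We construct a random pair $(a,y)$. Draw $y$ from the density proportional to $\exp(-|y|^2/2+|\Phi(y)|^2/2)$ on the ball. Put $a=\Phi(y)+\xi$, with $\xi$ an independent standard Gaussian tensor. The joint density is proportional to $\exp(-|a|^2/2-V_a(y))$. Hence the conditional density of $y$ given $a$ is $w_a$.

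Let
$$v=y/|y|,\qquad\zeta=\langle\xi,v^{\otimes q}\rangle,\qquad a'=a-2\zeta v^{\otimes q}.$$
Given $y$, passing from $a$ to $a'$ reflects $\xi$ in a hyperplane. So $(a',y)$ has the same law as $(a,y)$, and
$$2\sup_{a\in\mathcal A}\mathbb E_aL(\widehat Q)\ge\mathbb E\big[\varrho(a,y)1_{\mathcal A}(a)+\varrho(a',y)1_{\mathcal A}(a')\big].\tag{9}$$

Consider the event
$$\|\xi\|\le K\sqrt m,\qquad|y|\ge\sqrt m/2,\qquad-2\le\zeta\le-1/4.$$
The first two conditions have probability tending to one. For the second, note that the law of $y$ is a standard Gaussian law on the ball, reweighted by an increasing function of $|y|$. The third has probability more than $0.37$, since $\zeta$ is standard normal. On this event $a,a'\in\mathcal A$, because $\|\Phi(y)\|\le\delta2^q\sqrt m\le\sqrt m$. By Lemma 2, the part $\mathcal E$ of the event on which $y$ is typical for $a$ has probability at least $0.1$.

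On $\mathcal E$, Lemma 3 applies with $r=-2\zeta\in[1/2,4]$. As $|\Phi(y)|\ge\delta2^{-q}\sqrt m$, we get for large $d$
$$\tau_{a'}(y)-\tau_a(y)\ge\frac{r|\Phi(y)|-1}{\alpha}\ge\omega:=\frac{\delta2^{-q-2}\sqrt m}{\alpha}.$$
Note that $\omega\le1$. On the line through $y$, the interval $[\tau_a(y),\tau_a(y)+\omega)$ lies inside the quantile region of $P_a$ and outside that of $P_{a'}$. On this interval $t\ge0$ and $e^{-t}\ge e^{-4}p$. By (6) and Lemma 3,
$$\varrho(a,y)+\varrho(a',y)\ge e^{-4}\omega/2\quad\text{on }\mathcal E.$$
Insert this in (9). □

**Proof of Theorem 2** Part (i) is Proposition 1. For (ii), by Proposition 2 it suffices to prove the lower bound $c_A\min(1,\sqrt d/\Gamma)$. The classes decrease in $\Gamma$, so we may assume $\Gamma\ge2\sqrt d$. If $\Gamma>\sqrt{dn}$, then $\sqrt d/\Gamma\le\ell/\sqrt k$. If $d<d_0(A)$, then $\ell/\sqrt k\ge d_0(A)^{-A/2}$. In both cases Proposition 2 is enough. The remaining case is Proposition 3. □

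We turn to fixed dimension. The next lemma allows the univariate condition (3) to control the whole joint tail.

**Lemma 4** If (1) holds and $\Gamma_f>0$, there is a $\kappa\in\mathbb R^m$ such that $s\mapsto e^{s/\Gamma_f}h(s,y+s\kappa)$ is nondecreasing for every $y$.

**Proof** Constants here depend on $f$. The hazard rate of $S$ increases to $1/\Gamma_f$, so $g(s)\ge ce^{-s/\Gamma_f}$ for large $s$. Being a log-concave density, $h$ satisfies $h(s,y)\le Ce^{-c|y|}$. For large $K$, the set $\{|y|>Ks\}$ therefore contributes $o(e^{-s/\Gamma_f})$ to $g(s)$. So there are points $y_s$ with
$$|y_s|\le Ks,\qquad V(s,y_s)\le s/\Gamma_f+O(\log s).$$
Along a sequence $s\to\infty$ we have $y_s/s\to\kappa$. Fix $t>0$ and apply convexity to $(1-t/s)z+(t/s)(s,y_s)$. By lower semicontinuity, $V(z+t(1,\kappa))\le V(z)+t/\Gamma_f$. □

We use two known facts about log-concave densities on $\mathbb R^m$.

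(a) The isotropic ones (mean zero, identity covariance) have a common bound $Ce^{-c|y|}$, with constants depending only on $m$; see Kim and Samworth (2016). In particular, they form a weakly compact set.

(b) If log-concave densities converge weakly to a log-concave density, they converge in $L^1$ and locally uniformly in the interior of its support. Eventually they have a common bound $Ce^{-c|y|}$. See Schuhmacher, Hüsler and Dümbgen (2011, Theorem 2.1 and Lemma 3.3).

**Proposition 4** Fix $d$ and $\Gamma>0$, assume (2), and put $\eta=b+k^{-1/2}$. If $\ell\eta\to0$, then $R_n(\mathcal F(d,\Gamma,b))\to0$.

**Proof** Note that $k\to\infty$ and $\ell\to\infty$. Constants may depend on $d$ and $\Gamma$.

*The estimator.* Put $u=S_{n-k:n}$, and let $P_k$ be the empirical law of the $k$ observations with $s>u$. Let $\mathcal M$ consist of the laws of
$$(u+\Gamma'T,\ \kappa'T+W'),\qquad\Gamma'>0,\quad\kappa'\in\mathbb R^m,$$
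where $T$ is standard exponential and $W'$ is independent of $T$ with a log-concave density $w'$. Let $\|\cdot\|_*$ be the supremum distance over intersections of two half-spaces.

Choose $\tilde\mu\in\mathcal M$, with parameters $(\tilde\Gamma,\tilde\kappa,\tilde w)$, minimizing $\|\tilde\mu-P_k\|_*$ to within $1/k$. A countable subfamily that is dense in total variation allows a measurable choice. Write $\tilde\theta=\tilde\Gamma/(1+\tilde\Gamma)$ and $\tilde t=(s-u)/\tilde\Gamma$. For fixed $M>0$ define
$$\widetilde Q=\Big\{(s,y):\ \tilde t-\ell\ge-M,\quad e^{\ell-\tilde t}\,\tilde w(y-\tilde t\tilde\kappa)^{1-\tilde\theta}\int\tilde w^{\tilde\theta}\le1\Big\}.$$
We show that its maximal risk has upper limit at most $Ce^{-\Gamma M/2}$. Since $M$ is arbitrary, this suffices.

*Normalization.* The family $\mathcal M$, the distance and the descriptions of $\widetilde Q$ and $Q_p$ are preserved by invertible affine maps of $(s,y)$ that fix $s$. So we may assume that $\kappa=0$ in Lemma 4, and that $y$ is isotropic given $S=s_p$.

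Put $x=(s-s_p)/\Gamma_f$. Let $\varphi$ be the density of $P/p$ in the coordinates $(x,y)$. Write
$$\varphi(x,y)=e^{-x}\rho(x)w_x(y),$$
where $w_x$ is the conditional density of $y$. By Lemma 4, $\rho(x)w_x(y)$ is nondecreasing in $x$.

By (3), the hazard rate of $x$ lies in $[1-b,1]$ for $x\ge x_*$, where $x_*\le-\ell$ corresponds to $s_{2k/n}$. Hence $\rho(0)\le1$, and $|\log\rho(x)|\le b(2+|x|)$ for $x\ge x_*$ and large $n$. Monotonicity gives $\|\rho(x)w_x-\rho(0)w_0\|_1=|\rho(x)-\rho(0)|$. Thus
$$\rho(x)\to1,\quad\|w_x-w_0\|_1\to0,\qquad\text{uniformly in }f\text{ and in }x\ge x_*,\ |x|\le2\ell.\tag{10}$$

*The parameters.* Let $x_u$ correspond to $u$. Let $\mu\in\mathcal M$ have parameters $(\Gamma_f,0,w_{x_u})$. If $x_u\ge x_*$, monotonicity shows that the density of $P(\cdot\mid S>u)$ is at least $1-b$ times that of $\mu$. Given $u$, the $k$ exceedances are a random sample from $P(\cdot\mid S>u)$.

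Fix $\epsilon>0$. By (5) and the Vapnik–Chervonenkis inequality, for large $n$ and with probability at least $1-\epsilon$,
$$x_u\ge x_*,\qquad x_u=-\ell+O(\ell\eta),\qquad\|\tilde\mu-\mu\|_*=O(\eta).\tag{11}$$
The implied constants depend on $\epsilon$ but not on $f$. It now suffices to bound the upper limit of the loss along an arbitrary sequence of densities and samples satisfying (11). In doing so we may pass to subsequences.

The half-space $\{s>u+\Gamma_f\}$ shows that $\tilde\Gamma/\Gamma_f=1+O(\eta)$.

We claim that $|\tilde\kappa|=O(\eta)$. Suppose $\tilde\kappa\ne0$. Let $v=\tilde\kappa/|\tilde\kappa|$, and let $F$ be the distribution function of $\langle v,\cdot\rangle$ under $\tilde w$. Under $\mu$, the coordinates $s$ and $y$ are independent. By (11), the $\tilde\mu$-probabilities of $\{\langle v,y\rangle\le r\}$ given $\{\tilde t\le1\}$ and given $\{\tilde t\ge2\}$ therefore differ by $O(\eta)$, uniformly in $r$. The first is at least $F(r-|\tilde\kappa|)$, and the second is at most $F(r-2|\tilde\kappa|)$.

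So every interval of length $|\tilde\kappa|$ has $F$-probability $O(\eta)$. By convolution the same holds for $\langle v,y\rangle$ under $\tilde\mu$, and by (11) also under $\mu$. But $\mu(|\langle v,y\rangle|\le2)\ge1/2$ for large $n$, by (10) and isotropy. Hence $\lceil4/|\tilde\kappa|\rceil\, O(\eta)\ge1/2$, which proves the claim.

*The limit.* Put $\theta_f=\Gamma_f/(1+\Gamma_f)$. By (a), we may assume that $\theta_f\to\theta\in(0,1]$ and that $w_0$ converges weakly to an isotropic log-concave density $w$. By (10), (11) and $\tilde\kappa\to0$, the density $\tilde w$ also converges weakly to $w$. Locally uniformly in $x$, we have $\tilde t-\ell\to x$ and $\tilde t\tilde\kappa\to0$.

Let $\nu$ be the measure with density $e^{-x}w(y)$, and put
$$Q(a)=\{e^{-x}w(y)^{1-\theta}\le a\},\qquad a_*=1\Big/\int w^\theta .$$
Integration over $x$ gives $\nu(Q(a))=a/a_*$, and (a) gives $a_*\le C$. By (b), the indicator of $\widetilde Q$ converges $\nu$-a.e. to that of $Q(a_*)\cap\{x\ge-M\}$.

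By (10) and the lower bound on the hazard rate, $\varphi\to e^{-x}w$ in $L^1$ on every half-space $\{x\ge-M'\}$. Along a subsequence the convergence also holds a.e. The function
$$G=\varphi^{1-\theta_f}e^{-\theta_fx}$$
is proportional to $f^{1-\theta_f}$. So $Q_p$ is a lower level set of $G$, say at level $a_n$. Moreover $G\to e^{-x}w^{1-\theta}$, $\nu$-a.e.

It remains to control very negative $x$. On $\{G\le a,\ x\le0\}$ we have the two bounds
$$\varphi\le a^{1+\Gamma_f}e^{\Gamma_fx},\qquad\varphi\le e^{-x}w_0(y).$$
Take their geometric mean, giving the first the weight $\lambda=(1+\Gamma/2)/(1+\Gamma_f)$. This yields
$$\varphi\le a^{1+\Gamma/2}e^{\Gamma x/2}w_0^{1-\lambda},\qquad\text{where }1-\lambda\ge\frac{\Gamma}{2+2\Gamma}.$$
By (a), for every $M'\ge0$,
$$P(G\le a,\ x\le-M')/p\le Ca^{1+\Gamma/2}e^{-\Gamma M'/2}.\tag{12}$$

It follows that $P(G\le a)/p\to a/a_*$ for each $a>0$, and so $a_n\to a_*$. The part of $\widetilde Q\triangle Q_p$ in $\{x\ge-M\}$ therefore has probability $o(p)$. So has the part of $\widetilde Q$ in $\{x<-M\}$, which lies in a shrinking slab. By (12), the part of $Q_p$ in $\{x<-M\}$ eventually has probability at most $Cpe^{-\Gamma M/2}$, with $C$ independent of $\epsilon$. Let $\epsilon\downarrow0$. □

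**Proof of Theorem 3** Necessity follows from Proposition 2. For sufficiency, fix an integer $d_1$. By Proposition 4, the minimax risk tends to zero for each $d\le d_1$. By Proposition 1, it is at most $C/(\gamma\sqrt{d_1})+o(1)$, uniformly over $d>d_1$. Let $d_1\to\infty$. □

**Proof of Theorem 4** Let $d$ be large, $J=\lceil e^{d/100}\rceil$ and $\sigma=e^{1/400}$. There are subsets $I_1,\dots,I_J$ of $\{1,\dots,d\}$, each of size $\lfloor d/2\rfloor$, with $|I_i\setminus I_j|\ge d/8$ for $i\ne j$. Indeed, by Hoeffding's inequality, two independent uniform subsets of this size violate the condition with probability at most $e^{-9d/400}$.

Let $B_i$ be the box with a corner at the origin, with side $2^{17}$ in the coordinates of $I_i$ and side 1 in the others. Let $v$ be the common volume of these boxes, and put $N_i(x)=\inf\{r:x\in rB_i\}$. The cones
$$C_i=\{N_j\ge2N_i\text{ for all }j\ne i\}$$
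are disjoint. Writing $|\cdot|$ for volume, we have
$$|B_i\setminus C_i|\le\sum_{j\ne i}|B_i\cap2B_j|\le J\,2^{-2d}v\le v/2 .$$

For $\lambda\in\{1,\sigma\}^J$ put $N_\lambda=\min_iN_i/\lambda_i$ and $K_\lambda=\bigcup_i\lambda_iB_i$. Then $Jv/2\le|K_\lambda|\le v\sum_j\lambda_j^d$. The density
$$f_\lambda=\frac{(1\vee N_\lambda)^{-(d+1)}}{(d+1)|K_\lambda|}$$
belongs to $\mathcal D_d$. Its quantile region is $\{N_\lambda\ge r\}$, where $r=d/((d+1)p)\ge2$.

Changing one $\lambda_i$ from 1 to $\sigma$ increases the numerator of $f_\lambda$ pointwise, and increases $|K_\lambda|$ by at most $\sigma^dv$. The laws of the two samples thus differ in total variation by at most $2n\sigma^d/J\le1/2$.

On $C_i$ we have $N_\lambda=N_i/\lambda_i$. So the set $D_i=C_i\cap\{r\le N_i<\sigma r\}$ lies inside the quantile region if $\lambda_i=1$, and outside it if $\lambda_i=\sigma$. The conditional law on $D_i$ does not depend on $\lambda$, and
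$$P_\lambda D_i=p\,(1-1/\sigma)\,\lambda_i^{d+1}\frac{|B_i\cap C_i|}{|K_\lambda|}\ge\frac{p\,(1-1/\sigma)\,\lambda_i^d}{2\sum_j\lambda_j^d}.$$
Also $\sum_iP_\lambda D_i\le P_\lambda(N_\lambda\ge r/\sigma)=\sigma p\le2p$. Hence
$$L(\widehat Q)\ge\frac1{2p}\sum_iP_\lambda\big(D_i\cap(\widehat Q\triangle Q_p)\big).$$

Take the $\lambda_i$ independent, with $\mathbb P(\lambda_i=\sigma)=\pi:=1/(1+\sigma^d)$. Then $\pi\sigma^d=1-\pi\ge1/2$ and $\mathbb E\lambda_i^d\le2$. For each $i$, condition on the other $\lambda_j$ and apply (6), with $\omega=1$, to the misclassified fraction of $D_i$. The Bayes risk is at least
$$\frac{1-1/\sigma}{16}\sum_{i=1}^J\mathbb E\,\frac1{\sigma^d+\sum_{j\ne i}\lambda_j^d}\ \ge\ \frac{1-1/\sigma}{16}\cdot\frac{J}{\sigma^d+2J}\ \ge\ \frac{1-1/\sigma}{48},$$
by Jensen's inequality. □

## References

Beranger, B., Padoan, S.A. and Sisson, S.A. (2021). Estimation and uncertainty quantification for extreme quantile regions. *Extremes*, **24**, 349–375.

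Bobkov, S. and Madiman, M. (2011). Concentration of the information in data with log-concave distributions. *Ann. Probab.*, **39**, 1528–1543.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.

Cai, J.-J., Einmahl, J.H.J. and de Haan, L. (2011). Estimation of extreme risk regions under multivariate regular variation. *Ann. Statist.*, **39**, 1803–1826.

Einmahl, J.H.J. and de Haan, L. (2009). Estimating extreme bivariate quantile regions. CentER Discussion Paper 2009–29, Tilburg University.

Einmahl, J.H.J., de Haan, L. and Krajina, A. (2013). Estimating extreme bivariate quantile regions. *Extremes*, **16**, 121–145.

Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*, **46**, 29–47.

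Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*. Birkhäuser. arXiv:1508.04093.

Goix, N., Sabourin, A. and Clémençon, S. (2017). Sparse representation of multivariate extremes with applications to anomaly detection. *J. Multivariate Anal.*, **161**, 12–31.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, **3**, 1163–1174.

Hyndman, R.J. and Frazier, D.T. (2026). Anomaly detection using surprisals. arXiv:2603.09318.

Kim, A.K.H. and Samworth, R.J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.*, **44**, 2756–2779.

*Learning a distribution can be exponentially easier than learning its score* (2026). Preprint, arXiv:2612.27425.

Pere, J., Ilmonen, P. and Viitasaari, L. (2024). On extreme quantile region estimation under heavy-tailed elliptical distributions. *J. Multivariate Anal.*, **202**, 105314.

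Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.

Schuhmacher, D., Hüsler, A. and Dümbgen, L. (2011). Multivariate log-concave distributions as a nearly parametric model. *Stat. Risk Model.*, **28**, 277–295. arXiv:0907.0250.

Thomas, A., Clémençon, S., Gramfort, A. and Sabourin, A. (2017). Anomaly detection in extreme regions via empirical MV-sets on the sphere. *Proc. AISTATS*, PMLR **54**.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.*, **73**, 812–815.

Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
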